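# The Gap between the Linear Threshold and Independent Cascade Models on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed graph whose incoming weights sum to at most one at each vertex defines both a linear threshold process and an independent cascade process. We call the worst ratio between their optimal non-adaptive influence spreads the *model gap*, and determine its order of growth on every minor-closed class of underlying graphs. On $n$ vertices, the gap is $\Theta(n)$ if the class has unbounded bridge-depth. Otherwise it is $\Theta(\log^j n)$, where the integer $j\ge 0$ is determined by an explicit family of minors. Every $j$ occurs, and the graphs of bridge-depth at most $b\ge2$ have $j=2^{b-2}$.

For adaptive policies with full-adoption feedback, we show that $2k-1+r$ cascade seeds match $k$ threshold seeds on any connected graph of cycle rank $r$, and that this number is tight. The factor-two reduction of Tao, Wang and Yang for in-arborescences extends, with some constant factor, to a class of connected graphs exactly when its cycle rank is bounded.

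## 1 Introduction

The *influence maximization problem* asks for $k$ seeds in a network that activate as many vertices as possible in expectation. Its two standard diffusion models are the *independent cascade model* (IC) and the *linear threshold model* (LT) [KKT03]. When the weights entering each vertex sum to at most one, the same weighted graph is an instance of both. Each arc then transmits with the same probability in the two models, and only the correlation between arcs with a common head differs.

Tao, Wang and Yang [TWY23] used this pairing to bound the adaptivity gap of the LT model. Write $\mathrm{OPT}_N$ and $\mathrm{OPT}_A$ for the non-adaptive and adaptive optima. For in-arborescences they proved
$$\mathrm{OPT}_N^{\rm IC}(G,k)\le \mathrm{OPT}_N^{\rm LT}(G,k),\qquad \mathrm{OPT}_A^{\rm LT}(G,k)\le \mathrm{OPT}_A^{\rm IC}(G,2k).$$
Their Conjecture 3 proposes, informally, that the second inequality has an analogue on general graphs.

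We study the comparison for its own sake: *how much can the choice of model change the optimum, and which features of the network decide this?* Define the *model gap* of a class $\mathcal C$ of undirected graphs by
$$MG(\mathcal C,n)=\sup_{G,k}\frac{\mathrm{OPT}_N^{\rm LT}(G,k)}{\mathrm{OPT}_N^{\rm IC}(G,k)},$$
where $G$ ranges over the instances with at most $n$ vertices whose underlying graph is in $\mathcal C$. We know of no earlier work on how this quantity depends on $\mathcal C$.

### 1.1 Our Results

A *funnel* of height $d\ge1$ is a complete binary tree of height $d$ together with one more vertex, the *inlet*, adjacent to all its leaves. The root of the tree is the *outlet*. The *chain* $\Gamma_{j,d}$ consists of $j$ funnels of height $d$, with the outlet of each identified with the inlet of the next. The *bouquet* $F_{j,d}$ consists of $d$ copies of $\Gamma_{j,d}$ that share their first inlet, called the *hub*.

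Let $j(\mathcal C)$ be the supremum of the integers $j\ge1$ such that $F_{j,d}\in\mathcal C$ for all $d$, or $0$ if there is none. The other parameter we need is the *bridge-depth* of [BJS20], recalled in Section 2.4.

**Theorem 1.** *Let $\mathcal C$ be a minor-closed class containing a nonempty graph. If $\mathcal C$ has unbounded bridge-depth, then $MG(\mathcal C,n)=\Theta(n)$. Otherwise $j(\mathcal C)$ is finite and*
$$MG(\mathcal C,n)=\Theta\big((\log n)^{j(\mathcal C)}\big).$$
*The constants depend on $\mathcal C$. The lower bounds hold with $k=1$, on acyclic instances in which each arc has weight one over the in-degree of its head.*

In particular, no minor-closed class has a gap of order $\sqrt n$, $\sqrt{\log n}$ or $\log\log n$.

**Theorem 2.** *For each $b\ge2$, the graphs of bridge-depth at most $b$ have model gap $\Theta((\log n)^{2^{b-2}})$. Every integer $j\ge0$ is the exponent of some minor-closed class.*

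Our last result concerns adaptive policies. The *cycle rank* of a connected graph is its number of edges minus its number of vertices plus one.

**Theorem 3.** *Under full-adoption feedback the following hold.*

1. *If the underlying graph of $G$ is connected with cycle rank $r$, then $\mathrm{OPT}_A^{\rm LT}(G,k)\le\mathrm{OPT}_A^{\rm IC}(G,2k-1+r)$. For every $k\ge 1$ and $r\ge 0$, there is such a $G$ on which no smaller IC budget suffices.*
2. *Every connected graph of cycle rank $r$ underlies an instance $G$ with $\mathrm{OPT}_A^{\rm IC}(G,K)<\mathrm{OPT}_A^{\rm LT}(G,1)$ for all $K\le\sqrt{r/2}$.*
3. *On trees, the supremum of $\mathrm{OPT}_A^{\rm LT}(G,k)/\mathrm{OPT}_A^{\rm IC}(G,k)$ is exactly $2$.*

So on a class of connected graphs, $\mathrm{OPT}_A^{\rm LT}(G,k)\le\mathrm{OPT}_A^{\rm IC}(G,ck)$ holds with a constant $c$ if and only if the cycle rank is bounded. Lemma 8 shows that even $\mathrm{OPT}_A^{\rm LT}(G,k)\le c\,\mathrm{OPT}_A^{\rm IC}(G,ck)$ fails on outerplanar graphs. Conjecture 3 of [TWY23] is false under either of these readings.

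**Table 1.** The model gap of some familiar classes.

| Underlying graphs | Model gap |
|---|---|
| Forests | $\Theta(1)$ |
| Feedback vertex number at most $f$, for fixed $f\ge1$ | $\Theta(\log n)$ |
| Bridge-depth at most $b$, for fixed $b\ge2$ | $\Theta((\log n)^{2^{b-2}})$ |
| Outerplanar, planar or general graphs | $\Theta(n)$ |

### 1.2 Related Works

Adaptive influence maximization was introduced in [GK11]. Adaptivity gaps for the IC model are bounded in [CP19, DPV23, AH26]. These works compare two kinds of policy within one model.

The closest comparison between models is [TWY23], and our proof of Theorem 3(1) uses its idea of buying an extra seed after a biased coin toss. Liu, Qiu, Tao and Yang [LQTY25] compare IC with the SIR model, in which arcs with a common tail are correlated. They show that IC dominates, sometimes by an arbitrarily large margin. Adversarial correlations are studied in [CPLN20], and seed sets that perform well under several models in [HK16].

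Bridge-depth was introduced by Bougeret, Jansen and Sau [BJS20] to characterize the minor-closed structural parameterizations of Vertex Cover that have polynomial kernels. Our Lemma 4 is a version of the second moment method for percolation on trees [Lyo92]. The loss across a single funnel is the classical survival estimate for a critical branching process.

## 2 Preliminaries

### 2.1 Linear Threshold and Independent Cascade Models

An *influence graph* $G=(V,E,p)$ is a loopless directed graph on $n$ vertices with weights $p_{u,v}\in(0,1]$ satisfying $\sum_u p_{u,v}\le1$. We put $p_{u,v}=0$ for absent arcs. Neighbors, connectivity, bridges and minors refer to the underlying simple undirected graph. We identify a vertex set $U$ with the subgraph it induces, and write $N(U)$ for its neighbors outside $U$.

We use the live-edge description of the models [KKT03]. In the LT model, each vertex $v$ independently makes at most one incoming arc live, choosing $(u,v)$ with probability $p_{u,v}$. In the IC model, each arc $(u,v)$ is live independently with probability $p_{u,v}$. A seed set $S$ activates the vertices reachable from it along live arcs. Let $\mathrm{lt}(S,t)$ and $\mathrm{ic}(S,t)$ be the probabilities that $t$ is activated.

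For $a\notin R$, a *path from $a$ through $R$* is a simple directed path that starts at $a$ and has all its other vertices in $R$. Its *weight* is the product of its arc weights, which is the probability that it is live in either model. For $t\in R$, let $\mathrm{lt}_R(a,t)$ be the total weight of such paths ending at $t$. Let $\mathrm{ic}_R(a,t)$ be the IC probability that at least one of them is live.

In the LT model, following live arcs backwards from $t$ traces a single path (see [CYZ10]). Hence $\mathrm{lt}_R(a,t)\le1$. If $t\notin S$ and $U$ is the component of $G-S$ containing $t$, then
$$\mathrm{lt}(S,t)=\sum_{a\in N(U)}\mathrm{lt}_U(a,t),\qquad \mathrm{ic}(S,t)\ge\mathrm{ic}_U(a,t)\quad\text{for all }a\in N(U).\tag{1}$$
The union bound gives $\mathrm{ic}(S,t)\le\mathrm{lt}(S,t)$, so the model gap is at least $1$.

### 2.2 Non-adaptive Influence Maximization

The spreads of $S$ are $\sigma_{\rm LT}(S)=\sum_t\mathrm{lt}(S,t)$ and $\sigma_{\rm IC}(S)=\sum_t\mathrm{ic}(S,t)$. Both are monotone and subadditive. In each model, $\mathrm{OPT}_N(G,k)$ is the largest spread of a set of at most $k$ seeds.

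We call $G$ *uniform* if it is acyclic and each arc has weight one over the in-degree of its head. In a uniform graph, seeding the vertices of in-degree zero surely activates every vertex under LT.

### 2.3 Adaptive Influence Maximization

An adaptive policy with full-adoption feedback chooses seeds one at a time and observes each cascade before the next choice. The optimum $\mathrm{OPT}_A(G,k)$ is taken over policies that use at most $k$ seeds in every run.

Suppose the active set is $A$ and the states of all arcs with tail in $A$ are known. In both models, the conditional law of the arcs inside $V\setminus A$ depends only on $A$. By backward induction, the optimum is therefore the same whether the policy sees these states or only $A$, and private coins do not change it.

Under IC, the remaining instance is simply $G-A$, and a policy on $G$ can imitate any policy on $G-A$. This gives the standard bounds
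$$\mathrm{OPT}_A^{\rm IC}(G,K)\le K\cdot\mathrm{OPT}_N^{\rm IC}(G,1),\qquad \mathrm{OPT}_A^{\rm IC}(G,2k)\le2\,\mathrm{OPT}_A^{\rm IC}(G,k).\tag{2}$$

### 2.4 Bridge-Depth

The empty graph has bridge-depth $0$, and the bridge-depth of a disconnected graph is the maximum over its components. For connected $H$,
$$\mathrm{bd}(H)=1+\min_T\mathrm{bd}(H-V(T)),$$
where $T$ ranges over the subtrees all of whose edges are bridges of $H$, including single vertices. A minimizing $T$ is a *lowering tree*. We call the components of $H-V(T)$ *pieces*. Since the edges of $T$ are bridges, each piece $K$ has exactly one neighbor $\tau(K)$ in $T$. We say that $K$ *hangs at* $\tau(K)$.

We use two results of [BJS20].

- Bridge-depth satisfies the recursion above, does not increase under taking minors, and drops by at most one when a vertex is deleted (their Proposition 3.2).
- For every $m$, each graph of sufficiently large bridge-depth contains a *necklace* of $m$ disjoint connected sets $S_1,\dots,S_m$, with at least two edges between $S_i$ and $S_{i+1}$ for each $i<m$ (their Section 4).

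## 3 Model Gap for Minor-Closed Classes

The idea is that IC can lose a factor of $\log n$ in a funnel. These losses multiply for funnels in series, but only add when branching trees are stacked on one another. The upper bound shows that, under bounded bridge-depth, funnels in series account for the whole loss.

### 3.1 Upper Bound

Fix integers $b,d\ge1$ and $j\ge0$, and put $L=\log_2 n$ with $n\ge2$. We begin with the additive estimate.

**Lemma 4.** *Let $T$ be a tree with root $u$, in which each vertex $z\ne u$ has an arc of weight $p_z\ge0$ to its parent. Let $\pi_y$ be the weight of the path from $y$ to $u$. Let $\alpha_y\ge0$ satisfy $\alpha_y+\sum_{z\text{ child of }y}p_z\le1$. Suppose each vertex has at most one* heavy *child, the edges to its other children are* light*, and every downward path has at most $D$ light edges.*

*Let the arcs be live independently. Let $E_y$ be events, independent of each other and of the arcs, with $\Pr[E_y]\ge\alpha_y/\rho$. Then the probability that $E_y$ occurs for some $y$ whose path to $u$ is live is at least*
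$$\frac{\sum_y\alpha_y\pi_y}{\rho+2D+2}.$$

*Proof.* By thinning the events, assume $\Pr[E_y]=\alpha_y/\rho$. With sums over the children $z$ of $y$, define
$$Z_y=\mathbf 1[E_y]+\sum_z\mathbf 1[(z,y)\text{ is live}]\,Z_z,\qquad \ell_y=\rho\,\mathbf E Z_y,\qquad f_y=\rho^2\,\mathbf E[Z_y(Z_y-1)].$$
Then $\ell_y=\alpha_y+\sum_zp_z\ell_z\le1$ by induction, and $\ell_u=\sum_y\alpha_y\pi_y$.

Put $m_y=p_h\ell_h$ if $y$ has a heavy child $h$, and $m_y=0$ otherwise. The summands of $Z_y$ are independent, so
$$f_y\le\sum_zp_zf_z+\ell_y^2-m_y^2\le\sum_zp_zf_z+2(\ell_y-m_y).$$
Let $D_y$ be the largest number of light edges on a downward path from $y$. We claim $f_y\le2(D_y+1)\ell_y$. A light child $z$ has $D_z\le D_y-1$, so induction gives
$$f_y\le2(D_y+1)m_y+2D_y(\ell_y-m_y)+2(\ell_y-m_y)=2(D_y+1)\ell_y.$$
If $\ell_u>0$, the Cauchy–Schwarz inequality now yields
$$\Pr[Z_u>0]\ge\frac{\ell_u^2}{\rho\ell_u+f_u}\ge\frac{\ell_u}{\rho+2D+2}.\qquad\square$$

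Say that a connected set $H\not\ni s$ *carries a chain from $s$* if $H\cup\{s\}$ contains $\Gamma_{j+1,d}$ as a minor, with $s$ in the branch set of the first inlet. The next lemma is the main step.

**Lemma 5.** *There is $c=c(b,j,d)\ge1$ with the following property. If $H\not\ni s$ is connected, $\mathrm{bd}(H)\le b$, and $H$ does not carry a chain from $s$, then*
$$\mathrm{lt}_H(s,t)\le cL^j\,\mathrm{ic}_H(s,t)\quad\text{for all }t\in H.$$

*Proof.* We assign a rank to each path, show that no path from $s$ through $H$ has rank above $j$, and bound the weight of the paths of each rank.

Call $H$ a *region*. For each region fix a lowering tree, and call its pieces regions as well. Any two regions are nested or disjoint. A region has at most $b-1$ neighbors in $H$, since each region properly containing it contributes at most one.

*Step 1: ranks.* Let $R$ be a region with lowering tree $T$, and let $a\notin R$ and $u\in T$. Call $y\in T$ an *entry* if $a$ is adjacent to $y$ or to a piece hanging at $y$. Let $T_{a,u}$ be the union of the tree paths from $u$ to the entries, rooted at $u$.

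Give its vertices their Strahler numbers. A leaf gets $0$. Any other vertex gets the maximum over its children, plus one if that maximum is attained at least twice. At each non-leaf, declare one child of maximum number heavy.

The numbers never increase downwards, and they strictly decrease along light edges. The subtree at a vertex of number at least $i$ contains a downward subdivided complete binary tree of height $i$ whose leaves are entries. In particular, every downward path has at most $L$ light edges. Call the tree path between $u$ and a vertex of $T_{a,u}$ *deep* if it has at least $d+b+2$ light edges.

Now let $P$ be a path from $a$ through $R$. If $P$ avoids $T$, it runs through a single piece, and it inherits its rank from that piece.

Otherwise $P$ meets $T$ in a single subpath $Q$, from an entry $y$ to some vertex $u$, because a simple path that leaves $T$ for a piece cannot return. Let $P'$ be the part of $P$ strictly before $y$, and let $P''$ be the part from $u$ onwards. Unless it is a single vertex, $P'$ is a path from $a$ through a piece hanging at $y$. Likewise, $P''$ is a single vertex or a path from $u$ through a piece hanging at $u$. Give single vertices rank $0$, and define
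$$\mathrm{rk}(P)=\max\{\mathrm{rk}(P'),\ \mathbf 1[Q\text{ is deep in }T_{a,u}]\}+\mathrm{rk}(P'').\tag{3}$$

*Step 2: every path $P^*$ from $s$ through $H$ has rank at most $j$.* Consider a deep subpath $Q$ that arises in evaluating (3) for $P^*$, with its associated $R,a,u$. Take the first $b+2$ light edges of $Q$, counted from $u$. The lower end of each has Strahler number at least $d$, and hence so does the heavy child $h$ of its upper end $w$.

For each of these edges, let $B$ be the component of $R-w$ containing $h$. It consists of the part of $T$ beyond the bridge $wh$ and the pieces hanging there. It contains a subdivided complete binary tree of height $d$. The root of this tree is joined to $w$ along $T$, and each leaf is joined to $a$ directly or through a piece hanging at that leaf. So $B$ supplies a funnel minor of height $d$ with inlet $a$ and outlet $w$.

These $b+2$ sets are distinct components of $R-V(Q)$. Delete from $P^*$ its first vertex $s$, the subpath $Q$, and the neighbors of $R$ in $H$. At most $b+1$ subpaths remain, and each meets at most one of the sets. Hence one of the sets, $B$, is disjoint from $P^*$. Call the corresponding triple $(a,w,B)$ a *bypass*.

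By induction on (3), each subpath of rank $q$ arising in the recursion has bypasses $(a_i,w_i,B_i)$ for $1\le i\le q$, whose endpoints lie on that subpath in the order
$$a_1<w_1\le a_2<w_2\le\dots\le a_q<w_q.$$
Indeed, take the bypasses of $P'$ or the one of $Q$, whichever attains the maximum, followed by those of $P''$.

Any two of the resulting sets are disjoint. To see this, let $(a,w,B)$ and $(a',w',B')$ come from regions $R$ and $R'$. Then $w\ne w'$, and neither vertex lies in $B\cup B'$. Up to symmetry there are three cases.

- If $R$ and $R'$ are disjoint, so are $B$ and $B'$.
- If $R'\subsetneq R$, then $R'$ lies in one piece of $R$, so it is contained in $B$ or disjoint from $B$. Since $w'\in R'\setminus B$, it is disjoint from $B$.
- If $R'=R$, then $B\cup\{w\}$ is connected in $R-w'$, while $B'$ is a component of $R-w'$ that misses $w$.

Suppose $\mathrm{rk}(P^*)\ge j+1$. Contract $P^*$ between $s$ and $a_1$, and between $w_i$ and $a_{i+1}$ for $i\le j$. Together with the funnels supplied by $B_1,\dots,B_{j+1}$, this shows that $H$ carries a chain from $s$, a contradiction.

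*Step 3: the weight of low-rank paths.* Let $\mathrm{lt}^q_R(a,t)$ be the total weight of the paths counted by $\mathrm{lt}_R(a,t)$ that have rank at most $q$. We prove by induction on $\beta$ that there is a constant $c_\beta\ge1$ with
$$\mathrm{lt}_R^q(a,t)\le c_\beta L^q\,\mathrm{ic}_R(a,t)\tag{4}$$
for all regions $R$ with $\mathrm{bd}(R)\le\beta$, all $a\notin R$ and $t\in R$, and $0\le q\le j$. The case $\beta=0$ is vacuous, with $c_0=1$.

First let $t=u\in T$. We may assume that there is an entry, since otherwise there are no paths. For $y\in T_{a,u}$, put
$$\alpha_y=p_{a,y}+\sum_{K:\,\tau(K)=y}\ \sum_{x\in K}\mathrm{lt}^q_K(a,x)\,p_{x,y}.$$
These numbers satisfy the weight condition of Lemma 4, because $\mathrm{lt}_K^q\le1$.

Let $E_y$ be the IC event that $a$ reaches $y$ directly or through a piece hanging at $y$. These events depend on disjoint sets of arcs, none of which is in $T$. Condition on the arcs from $a$ to the pieces and on the arcs inside the pieces. Using $1-\prod_i(1-x_i)\ge\frac12\sum_ix_i$ for $\sum_ix_i\le1$, and then the induction hypothesis, we get
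$$\Pr[E_y]\ge\frac12\Big(p_{a,y}+\sum_{K:\,\tau(K)=y}\ \sum_{x\in K}\mathrm{ic}_K(a,x)\,p_{x,y}\Big)\ge\frac{\alpha_y}{2c_{\beta-1}L^q}.$$

If $q\ge1$, apply Lemma 4 to $T_{a,u}$ with $D=L$. If $q=0$, first delete the vertices whose path to $u$ is deep, and apply it with $D=d+b+1$. In both cases (3) gives $\mathrm{lt}^q_R(a,u)\le\sum_y\alpha_y\pi_y$, where the sum is over the tree used. Therefore
$$\mathrm{lt}_R^q(a,u)\le c'L^q\,\mathrm{ic}_R(a,u),\qquad c'=2c_{\beta-1}+2(d+b+2).$$

Next let $t$ lie in a piece $K$ hanging at $u$. A path to $t$ either avoids $T$, or splits at $u$ into two paths whose ranks add. Hence
$$\begin{aligned}\mathrm{lt}^q_R(a,t)&\le\mathrm{lt}^q_K(a,t)+\sum_{i=0}^q\mathrm{lt}^i_R(a,u)\,\mathrm{lt}_K^{q-i}(u,t)\\&\le c_{\beta-1}L^q\,\mathrm{ic}_K(a,t)+(j+1)c'c_{\beta-1}L^q\,\mathrm{ic}_R(a,u)\,\mathrm{ic}_K(u,t).\end{aligned}$$
Clearly $\mathrm{ic}_K(a,t)\le\mathrm{ic}_R(a,t)$. Increasing events of independent arcs are positively correlated [Har60], so also $\mathrm{ic}_R(a,u)\,\mathrm{ic}_K(u,t)\le\mathrm{ic}_R(a,t)$. This proves (4) with $c_\beta=c_{\beta-1}(1+(j+1)c')$.

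By Step 2, $\mathrm{lt}_H(s,t)=\mathrm{lt}^j_H(s,t)$, and the lemma follows with $c=c_b$. $\square$

A graph with no bouquet minor may still contain chains, and a target may be exposed to many seeds. We handle both difficulties by adding seeds.

**Lemma 6.** *Suppose $\mathrm{bd}(G)\le b$ and $G$ has no $F_{j+1,d}$ minor. There is a constant $\gamma=\gamma(b,d)$ such that every $S\subseteq V$ has a superset $S^+$ with $|S^+|\le\gamma|S|$ and*
$$\mathrm{lt}(S^+,t)\le(b+1)cL^j\,\mathrm{ic}(S^+,t)\quad\text{for all }t\in V.\tag{5}$$

*Proof.* We prove the following statement by induction on $\beta\le b$. Let $H$ be connected with $\mathrm{bd}(H)\le\beta$, let $Z=N(H)$ have size at most $b-\beta$, and let $S\subseteq H$. Then there is a set $S^+$ with $S\subseteq S^+\subseteq H$ and $|S^+|\le\gamma_\beta(|S|+1)$ such that (5) holds for the seed set $Z\cup S^+$ and all $t\in H$. The lemma follows by applying this, with $\beta=b$, to each component of $G$ that contains a seed.

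The case $\beta=0$ is vacuous. Otherwise let $T$ be a lowering tree of $H$. The excluded minor has two consequences.

- No $d$ pairwise disjoint sets carry chains from the same vertex, since merging the first inlets would give $F_{j+1,d}$.
- Fewer than $d$ pieces $K$ carry a chain from $\tau(K)$, since contracting $T$ would give the same minor.

Call a piece $K$ *special* if it meets $S$ or carries a chain from a vertex of $Z\cup\{\tau(K)\}$. There are at most $|S|+bd$ special pieces.

For each $z\in Z$, consider the subtrees of $T$ that, together with all their hanging pieces, carry a chain from $z$. No $d$ of them are pairwise disjoint. For subtrees of a tree the packing and hitting numbers agree, so a set $X_z$ of fewer than $d$ vertices meets them all.

Let $X_0$ consist of $S\cap T$, the sets $X_z$, and the vertices at which special pieces hang. Obtain $X$ by adding the vertices of degree at least three in the minimal subtree containing $X_0$. Then $|X|\le2|X_0|\le4(|S|+bd)$, and each component of $T-X$ has at most two neighbors in $X$.

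Apply the induction hypothesis to each special piece $K$ and the set $S\cap K$. This is allowed because $N(K)\subseteq Z\cup\{\tau(K)\}$. Let $S^+$ be the union of $X$ and the resulting sets. Then
$$|S^+|\le4(|S|+bd)+\gamma_{\beta-1}(2|S|+bd),$$
which has the required form.

For $t$ in a special piece, (5) is inherited, because all neighbors of that piece are seeds. For $t\in X$ it is trivial. For any other $t$, let $U$ be its component in $G-(Z\cup S^+)$. Then $|N(U)|\le|Z|+2\le b+1$. By (1), it suffices to show $\mathrm{lt}_U(a,t)\le cL^j\mathrm{ic}_U(a,t)$ for each $a\in N(U)$.

If $U$ is a non-special piece, this is Lemma 5. Otherwise $U$ is a component of $T-X$ together with its hanging pieces, none of which is special.

- If $a\in Z$, then $U$ misses $X_a$. So it carries no chain from $a$, and Lemma 5 applies.
- If $a\in X$ and $t\in T$, there is at most one path from $a$ through $U$ to $t$, so $\mathrm{lt}_U(a,t)=\mathrm{ic}_U(a,t)$.
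- If $a\in X$ and $t$ lies in a piece $K$, let $\pi$ be the weight of the tree path from $a$ to $\tau(K)$. Then $\mathrm{lt}_U(a,t)=\pi\,\mathrm{lt}_K(\tau(K),t)$ and $\mathrm{ic}_U(a,t)=\pi\,\mathrm{ic}_K(\tau(K),t)$, and Lemma 5 applies to $K$. $\square$

### 3.2 Lower Bounds

**Lemma 7.** *If $j\ge1$ and a minor-closed class $\mathcal C$ contains $F_{j,d}$ for all $d$, then $MG(\mathcal C,n)=\Omega(\log^jn)$, witnessed by uniform graphs with $k=1$.*

*Proof.* Let $\nu=j(2^{d+1}-1)$ be the number of vertices of $\Gamma_{j,d}$ other than its first inlet, and let $M=d^j$. Take $M$ copies of $\Gamma_{j,d}$ sharing their first inlet $s$, and attach $M\nu$ pendant vertices to the last outlet of each.

This graph is a minor of $F_{j,d+h}$ for large $h$. Indeed, contracting the top $h+1$ levels of a funnel of height $d+h$ leaves $2^{h+1}$ subtrees at its outlet. Two of them form a funnel of height $d$, and the others can be deleted or reduced to pendant vertices.

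Direct the arcs from inlets to leaves, from children to parents, and towards the pendant vertices, and use uniform weights. Under LT, the seed $s$ activates all $n_d=1+M\nu+M^2\nu$ vertices.

Under IC, suppose the inlet of a funnel is active. A vertex $i$ levels above the leaves is activated with probability $y_i$, where $y_0=1$ and $y_{i+1}=y_i-y_i^2/4$. Thus $1/y_{i+1}\ge1/y_i+1/4$, so $y_d\le4/d$. It follows that
$$\sigma_{\rm IC}(\{s\})\le1+M\nu+M^2\nu(4/d)^j\le(2+4^j)M\nu.$$
Any other seed reaches at most $\nu+M\nu\le2M\nu$ vertices. The ratio for $k=1$ is therefore at least $d^j/(2+4^j)$. Since $\log_2n_d=d+O(\log d)$, taking the largest $d$ with $n_d\le n$ proves the lemma. $\square$

The *triangle path* $\Delta_m$ consists of disjoint triangles $x_iy_iz_i$ for $1\le i\le m$, joined by the edges $z_ix_{i+1}$. We make it a uniform influence graph by directing all edges along the order $x_1,y_1,z_1,x_2,\dots$.

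**Lemma 8.** *We have $\mathrm{OPT}_N^{\rm LT}(\Delta_m,1)=3m$ and $\mathrm{OPT}_A^{\rm IC}(\Delta_m,K)\le12K$. Every minor-closed class of unbounded bridge-depth contains every triangle path.*

*Proof.* Under LT, the seed $x_1$ activates everything. Under IC, an active $x_i$ activates $z_i$ with probability $3/4$. Hence $\sigma_{\rm IC}(\{x_i\})\le\frac{11}4\sum_{l\ge0}(3/4)^l=11$, and every single seed has spread at most $12$. Now apply (2).

For the last claim, take a necklace $S_1,\dots,S_{2m}$. Since the graph is simple, two edges between $S_{2i-1}$ and $S_{2i}$ have distinct ends in at least one of these sets. Split that set into two connected parts separating those ends. This gives a triangle minor on $S_{2i-1}\cup S_{2i}$. An edge from $S_{2i-2}$ and an edge to $S_{2i+1}$ attach to different vertices of this triangle, so we obtain $\Delta_m$ as a minor. $\square$

### 3.3 The Exponent

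**Lemma 9.** *For $j\ge1$ and $d\ge\max\{j,2\}$, we have $\mathrm{bd}(F_{j,d})=2+\lceil\log_2j\rceil$.*

*Proof.* Let $\Gamma^\circ_{j,d}$ be the chain without its first inlet. We show by induction that $\mathrm{bd}(\Gamma^\circ_{j,d})=1+\lceil\log_2j\rceil$ for $d\ge j$. For $j=1$ the graph is a tree.

Let $j\ge2$ and $j'=\lceil j/2\rceil$. Deleting the outlet of funnel $j'$ leaves components that are subgraphs of $\Gamma^\circ_{j',d}$. This gives the upper bound.

For the lower bound, note that the only bridges are the edges of the first binary tree. So a lowering tree lies in the $i$-th binary tree for some $i$, and is a single vertex if $i\ge2$. Its deletion leaves $\Gamma^\circ_{j-i,d}$ intact if $i<j$. If $i\ge2$, it also leaves the first $i-1$ funnels and one half of the $i$-th, and hence a minor $\Gamma^\circ_{i,d-1}$. In every case a minor $\Gamma^\circ_{j',d-1}$ remains, and $d-1\ge j'$. This completes the induction.

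Finally, $F_{j,d}$ has no bridges. Deleting any vertex leaves an intact copy of $\Gamma^\circ_{j,d}$, and deleting the hub leaves only such copies. $\square$

*Proof of Theorem 1.* The gap is always at most $n$, so Lemma 8 settles the case of unbounded bridge-depth.

Suppose instead that the bridge-depth is at most $b$. By Lemma 9, $j=j(\mathcal C)$ is finite, so $\mathcal C$ excludes $F_{j+1,d}$ for some $d$. Apply Lemma 6 to an optimal LT seed set $S$. By monotonicity and subadditivity,
$$\begin{aligned}\mathrm{OPT}_N^{\rm LT}(G,k)&\le\sigma_{\rm LT}(S^+)\\&\le(b+1)cL^j\,\sigma_{\rm IC}(S^+)\\&\le(b+1)c\lceil\gamma\rceil L^j\,\mathrm{OPT}_N^{\rm IC}(G,k).\end{aligned}$$
The matching lower bound is Lemma 7 for $j\ge1$ and is trivial for $j=0$. $\square$

*Proof of Theorem 2.* The first claim follows from Theorem 1 and Lemma 9.

Forests have exponent $0$. For $j\ge1$, consider the graphs in which deleting at most one vertex leaves only components of feedback vertex number at most $j-1$. This class is minor-closed, has bridge-depth at most $j+1$, and contains every $F_{j,d}$. It excludes $F_{j+1,2}$, because deleting any vertex from that graph leaves a copy of $\Gamma^\circ_{j+1,2}$, which has $j$ disjoint $4$-cycles. So its exponent is $j$. $\square$

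The second row of Table 1 follows in the same way: $F_{1,d}$ has feedback vertex number one, while $F_{2,d}$ has $d$ disjoint cycles. The last row holds because triangle paths are outerplanar.

## 4 Exchanging Seeds for Adaptive Policies

*Proof of Theorem 3(1).* An LT cascade can be revealed by testing, one at a time, the untested arcs from active vertices to inactive ones. If the arcs into $v$ that have already failed have total weight $\theta$, then the test of $(u,v)$ succeeds with probability $q=p_{u,v}/(1-\theta)$.

Our IC policy runs an optimal LT policy on a simulated process, and keeps every simulated active vertex really active. It buys each seed that the LT policy chooses. To test $(u,v)$, it looks at the real state of the arc, which it may do because $u$ is really active.

- If the arc is live, the test succeeds.
- If the arc is blocked, then with probability $(q-p_{u,v})/(1-p_{u,v})$ the policy declares a success and buys $v$ as an extra seed. Otherwise the test fails.

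Each arc is tested at most once, and untested arcs are independent of the simulated history. So each test succeeds with conditional probability $q$, and the simulation has the LT law. The real expected spread is therefore at least $\mathrm{OPT}_A^{\rm LT}(G,k)$.

It remains to bound the number $x$ of extra seeds. Order the final simulated active set $A$ by activation time. Every vertex of $A$ other than the at most $k$ LT seeds has an earlier neighbor. An extra seed has at least two, because it is bought only when $\theta>0$. So $A$ spans at least $|A|-k+x$ edges of the underlying graph. It also spans at most $|A|-1+r$ edges, since deleting $r$ edges makes that graph a tree. Hence $x\le k-1+r$ in every run.

For tightness, observe that with positive probability all arcs of weight below $1$ are blocked under IC. So an IC policy with expected spread $n$ needs a budget at least the number of vertices that have no incoming arc of weight $1$.

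Take an in-arborescence with $k$ leaves and $k-1$ vertices of in-degree two. If $r>0$, add an arc from its root to the first vertex of $\Delta_r$. With uniform weights, $k$ seeds activate everything under LT. Exactly $2k-1+r$ vertices have no incoming arc of weight $1$. $\square$

*Proof of Theorem 3(2).* Fix a spanning tree. Let $\delta$ be the maximum degree, and $\mu$ the matching number, of the graph formed by the $r$ non-tree edges. Then $r\le2\mu\delta$.

Root the tree at a vertex incident with $\delta$ non-tree edges, and order the vertices so that parents precede children. Direct all edges forwards and use uniform weights. Under LT, the root activates everything.

The later end of each non-tree edge has in-degree at least two, and there are at least $\max\{\mu,\delta\}\ge\sqrt{r/2}$ such ends. Neither they nor the root have an incoming arc of weight $1$. By the observation above, IC needs more than $\sqrt{r/2}$ seeds to match LT. $\square$

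*Proof of Theorem 3(3).* The upper bound follows from part (1) with $r=0$ and from (2).

For the lower bound, take a directed path $v_1,\dots,v_l$ with weights $1-1/m$. For each $i\ge2$ add a *tooth*: a directed path of $m$ vertices with weights $1$, followed by an arc of weight $1/m$ into $v_i$. Under IC each single seed has spread at most $m+1$, so $\mathrm{OPT}_A^{\rm IC}(G,k)\le k(m+1)$.

Under LT, seed $v_1$. Whenever a cascade stops just before $v_i$, that vertex must have chosen the arc from its tooth. Seeding the start of this tooth activates its $m$ vertices and restarts the cascade at $v_i$. As $l\to\infty$, each of the $k$ runs along the main path has expected length tending to $m$, so the spread tends to $(2k-1)m$. Letting $m,k\to\infty$ gives the ratio $2$. $\square$

## 5 Discussions and Open Questions

The lower bounds in Theorem 1 use one seed, so they apply to adaptive optima as well. By (2), they also survive multiplying the IC budget by any constant. Our polylogarithmic upper bounds are proved only for non-adaptive optima. For adaptive optima, Theorem 3 gives a constant bound on connected graphs of bounded cycle rank.

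**Conjecture 1.** Theorem 1 remains true when both optima are adaptive with full-adoption feedback.

Two quantitative questions also remain. The adaptive ratio on trees is exactly $2$, but we have not determined the best constant for the non-adaptive ratio. On a fixed connected graph of cycle rank $r$, Theorem 3 places the factor by which the IC budget must grow between $\sqrt{r/2}$ and $r+2$. It would be interesting to find a graph parameter that determines this factor up to a constant.

## References

[AH26] de Azevedo, G., Hennebelle, U.: Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973 (2026)

[BJS20] Bougeret, M., Jansen, B.M.P., Sau, I.: Bridge-depth characterizes which structural parameterizations of Vertex Cover admit a polynomial kernel. In: ICALP (2020). arXiv:2004.12865

[CP19] Chen, W., Peng, B.: On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In: ISAAC (2019)

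[CPLN20] Chen, L., Padmanabhan, D., Lim, C.C., Natarajan, K.: Correlation robust influence maximization. arXiv:2010.14620 (2020)

[CYZ10] Chen, W., Yuan, Y., Zhang, L.: Scalable influence maximization in social networks under the linear threshold model. In: ICDM (2010)

[DPV23] D'Angelo, G., Poddar, D., Vinci, C.: Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. Artif. Intell. **318**, 103895 (2023)

[GK11] Golovin, D., Krause, A.: Adaptive submodularity: theory and applications in active learning and stochastic optimization. J. Artif. Intell. Res. **42**, 427–486 (2011)

[Har60] Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. **56**, 13–20 (1960)

[HK16] He, X., Kempe, D.: Robust influence maximization. In: KDD (2016)

[KKT03] Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)

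[LQTY25] Liu, P., Qiu, G., Tao, B., Yang, K.: A thorough comparison between independent cascade and susceptible-infected-recovered models. In: AAAI (2025). arXiv:2408.11470

[Lyo92] Lyons, R.: Random walks, capacity and percolation on trees. Ann. Probab. **20**(4), 2043–2088 (1992)

[TWY23] Tao, Y., Wang, S., Yang, K.: Adaptivity gap for influence maximization with linear threshold model on trees. In: IJTCS-FAW 2023, LNCS 13933, pp. 160–170 (2023)
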